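\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Tight Bounds for Online Top-$k$-Position Monitoring\\
with at Least Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes observes a stream of values from $\{1,\dots,U\}$, and a
coordinator with a broadcast channel must always know which $k$ nodes hold the
largest ones. Simultaneous values are distinct, and the $k$-th and $(k+1)$-st
largest differ by at most $\Delta\le U$. M\"acker, Malatyali and Meyer auf der
Heide gave an algorithm whose expected number of messages is
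$\Oh((\log\Delta+k)\log n)$ times the optimal offline number of filter updates.
Later work lowers the factor to $\Oh(k+\log n+\log\Delta)$.

We determine the best factor for always-correct randomized algorithms with $R$
synchronous rounds per time step, where silence is free and nodes can do integer
arithmetic. For $U\ge 2n$ and $R\ge c_0\log^4U$, with an absolute constant
$c_0$, it is
\[
\Theta\Bigl(\min\{k,n-k\}+\log(\Delta+1)
+\min\Bigl\{\log n,\frac{\log U}{\log R}\Bigr\}\Bigr).
\]
If the offline algorithm also pays one message whenever a node enters the
top-$k$ set, the first term disappears. The same online algorithm is then
optimal again, with a factor independent of $k$.
\end{abstract}

\section{Introduction}
We study a system in which $n$ nodes observe private values that change over
time. A coordinator exchanges messages with single nodes and can broadcast to
all of them. In \emph{Top-$k$-Position Monitoring}, introduced by M\"acker,
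Malatyali and Meyer auf der Heide~\cite{MMM15}, the coordinator has to name the
$k$ nodes with the largest values after every time step, using as few messages
as possible. An example is a base station that tracks the $k$ hottest locations
in a network of battery-powered sensors.

Most changes of a value do not affect the answer. \emph{Filters} exploit this:
each node gets an interval and keeps quiet while its value stays inside. An
online algorithm is compared to an offline algorithm that knows the streams when
it chooses its filters. The best previous bound on this ratio that we know of is
$\Oh(k+\log n+\log\Delta)$, where $\Delta$ bounds the gap between the $k$-th and
the $(k+1)$-st largest value. The three terms pay for collecting the top-$k$
set, for locating its boundary, and for learning a threshold that separates it
from the other nodes.

We reduce the first two costs. Our algorithm repairs the old top-$k$ set at a
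price that depends on the number of exchanged nodes and not on $k$. It locates
the boundary by a search in which silent rounds exclude values. We then show
that, given at least polylogarithmically many rounds and at least $2n$ possible
values, no always-correct algorithm does better by more than a constant factor.

\subsection{Related Work}
Cormode, Muthukrishnan and Yi~\cite{CMY} introduced distributed functional
monitoring, and Yi and Zhang~\cite{YZ} applied competitive analysis to tracking
problems. Filters were used by Zhang et al.~\cite{ZCPT} for skylines. Lam, Liu
and Ting~\cite{LLT} analyzed the rule of placing filter boundaries at midpoints.

M\"acker et al.~\cite{MMM15} combined this rule with a maximum protocol that
sends $\Oh(\log n)$ messages, and obtained the factor
$\Oh((\log\Delta+k)\log n)$. Their analysis charges the offline algorithm only
for filter updates. They ask whether the factor improves if messages from the
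nodes are counted as well. In~\cite{MMM16} they detect a filter violation with
$\Oh(1)$ expected messages and reach $\Oh(k\log n+\log\Delta)$. There $\Delta$
denotes the largest value, but the proof needs only the gap. We reuse their
detection protocol and their division of time into phases.

Biermeier et al.~\cite{BFMM} compute the $k$ extreme values from scratch with
$\Oh(k+\log n)$ messages. Inserting this into~\cite{MMM16} gives the factor
$\Oh(k+\log n+\log\Delta)$. They also use the extreme of a random subsample to
find an item of roughly prescribed rank, an idea that we borrow. Bemmann et
al.~\cite{Bem} bound the cost of a different monitoring problem in terms of the
number of necessary output changes.

A lower bound of $\Omega(\log n)$ for computing the maximum is stated
in~\cite{MMM15}, and one of $k+\Omega(\log n)$ for the $k$ extreme items of an
ordered set in~\cite{BFMM}. The argument in~\cite{MMM15} concerns algorithms
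that probe nodes and compare values. Theorem~\ref{th:max} shows that, on the
inputs used there, the bound does not extend to nodes that inspect the digits of
their values. Malatyali's dissertation~\cite{Mal} also treats this line of work,
including lower bounds. We have not compared our statements with its full text,
and we claim no priority for the elementary lower bounds in $k$ and $\Delta$ in
Section~\ref{sec:tight}. The one in $\Delta$ uses random halving, as in
Eppstein, Goodrich and L\"offler~\cite{EGL}.

It is well known that synchronous systems can trade time for
messages~\cite{OS,FO}. For two parties, Impagliazzo and Williams~\cite{IW} show
that the saving in bits is at most roughly logarithmic in the time. Our lower
bound concerns many parties and messages of arbitrary length. It hides each
comparison at a random scale, a device related to Drucker's density prediction
game~\cite{Dru} and to the local repetition lemma of Feige, Koren and
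Tennenholtz~\cite{FKT}.

\subsection{Our Contribution}
Let simultaneous values be distinct elements of $\{1,\dots,U\}$, and put
\[
\kappa=\min\{k,n-k\},\qquad
L_B(U)=1+\min\Bigl\{\log n,\frac{\log U}{\log B}\Bigr\}.
\]
Logarithms are binary. Let $\OPT$ be the least number of filter updates for the
input, let $D$ count how often a node enters the top-$k$ set, and let
$\OPT^+=\OPT+D$ (Sect.~\ref{sec:model}).

For every integer $B\ge2$ we give an always-correct algorithm that uses
$\Oh(B\log^2n\log U)$ rounds per time step and sends
\[
\Oh\bigl(D+\OPT\cdot(\log(\Delta+1)+L_B(U))\bigr)
\]
messages in expectation (Sect.~\ref{sec:alg} and~\ref{sec:max}). This has two
consequences.
\begin{itemize}
\item Against $\OPT$, the quantity used in the analysis of~\cite{MMM15}, the
factor is $\Oh(\kappa+\log(\Delta+1)+L_B(U))$. It is never worse than the
previous bound. For $U=n^{\Oh(1)}$ and polylogarithmically many rounds, the term
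$\log n$ drops to $\log n/\log\log n$. For $B=U^{\Omega(1)}$ it drops to a
constant. This gain needs nodes that can extract digits of their values.
\item Against $\OPT^+$ the factor is $\Oh(\log(\Delta+1)+L_B(U))$, which is
$\Oh(\log\Delta+\log n)$ for every $k$. This answers the question
from~\cite{MMM15} about counting the messages of the nodes.
\end{itemize}
For $U\ge2n$, $\Delta\le U$ and every $R\ge2$, we prove the corresponding lower
bounds, with $L_R(U)$ in place of $L_B(U)$, for all always-correct randomized
algorithms with $R$ rounds per step (Sect.~\ref{sec:max} and~\ref{sec:tight}).
These algorithms need not use filters or be comparison-based, and their memory
and message length are unrestricted. The bounds match once $R\ge c_0\log^4U$
(Theorem~\ref{th:main}). In particular, the term $\kappa$ cannot be removed
against $\OPT$ itself.

\section{Model and Techniques}\label{sec:model}
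Fix $1\le k<n$. At time $t=1,2,\dots$ node $i\in\{1,\dots,n\}$ observes a value
$v_i^t\in\{1,\dots,U\}$. We drop $t$ when it is fixed. As in~\cite{MMM15}, the
$n$ values of one time step are distinct. Let $S_t$ be the set of the $k$ nodes
with the largest values. Put $S_0=\{1,\dots,k\}$ and
\[
d_t=|S_t\setminus S_{t-1}|\le\kappa,\qquad D=\sum_{t\ge1}d_t .
\]
A finite input is a \emph{$(U,\Delta)$-input} if its $k$-th and $(k+1)$-st
largest values never differ by more than $\Delta$.

Each time step is followed by a protocol in synchronous rounds. In a round, any
nodes may first send to the coordinator. Then the coordinator may send to single
nodes or broadcast. Every message, including a broadcast, costs one, and silence
costs nothing. At the end the coordinator must output $S_t$. All our bounds on
rounds hold in the worst case, and the output must be correct with probability
one. The number of rounds is not limited in~\cite{MMM15}, and is polylogarithmic
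in $n$ and the largest value in~\cite{MMM16}.

In our algorithms a message holds a constant number of identifiers, current
values and counters of size $\Oh(n)$. A node stores a constant number of
integers, counts rounds, and tosses coins with success probability $2^{-j}$ for
$0\le j\le\lambda:=\lceil\log n\rceil$. In addition to the comparisons listed
in~\cite{MMM15}, it may do integer arithmetic. Remark~\ref{rem:comp} states what
remains true without this ability.

\subsection{Sampling a Node}
Let $A$ be a set of nodes such that every node knows whether it belongs to $A$.
The procedure \textsc{Sample}$(A)$ is the existence protocol of~\cite{MMM16}
followed by a random choice. In round $r=0,\dots,\lambda$ each node of $A$ sends
its value with probability $2^{r-\lambda}$. In the first round with a sender,
the coordinator picks one sender uniformly at random and broadcasts its value.
This ends the call, which we then call \emph{successful}. If all rounds are
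silent, everybody knows that $A$ is empty, and the result is $\bot$.

\begin{lemma}[cf.~\cite{MMM16}]\label{le:sample}
If $A=\emptyset$, then \textsc{Sample}$(A)$ sends no message. Otherwise it
returns the value of a uniformly random node of $A$ and sends at most $6$
messages in expectation.
\end{lemma}
\begin{proof}
If round $\lambda$ is reached, all of $A$ sends. Uniformity follows by symmetry.
Let $x_r=|A|2^{r-\lambda}$, so $x_0\le1$. Round $r\ge1$ is reached with
probability at most $(1-2^{r-1-\lambda})^{|A|}\le e^{-x_r/2}$, and then has
$x_r$ senders in expectation. We have
$xe^{-x/2}\le2\int_{x/2}^xe^{-z/2}\,dz$, and the intervals $(x_r/2,x_r]$ are
disjoint. Hence the nodes send at most $1+2\int_0^\infty e^{-z/2}\,dz=5$
messages in expectation. The broadcast adds one.
\end{proof}

\subsection{Filters \& Two Offline Benchmarks}
\begin{definition}[\cite{MMM15}]
Intervals $F_1,\dots,F_n$ are a \emph{valid set of filters} at time $t$ if
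$v_i^t\in F_i$ for all $i$, and $\inf F_i\ge\sup F_j$ for all $i\in S_t$ and
$j\notin S_t$. A node whose value lies outside its interval \emph{violates} its
filter.
\end{definition}

A filter-based algorithm holds a valid set of filters at the end of every time
step. It makes an \emph{update} at time $1$ and at each later time at which this
set changes. We write $\OPT$ for the least possible number of updates on the
given input, and $\OPT^+=\OPT+D$. An online algorithm is \emph{$c$-competitive}
against one of these benchmarks if, on every input, its expected number of
messages is at most $c$ times the benchmark.

The next lemma explains the second benchmark.

\begin{lemma}\label{le:viol}
For $t\ge2$, every set of filters that is valid at time $t-1$ is violated by at
least $d_t$ nodes at time $t$.
\end{lemma}
\begin{proof}
Suppose that some $i\in S_t\setminus S_{t-1}$ and some
$j\in S_{t-1}\setminus S_t$ both stay inside their filters. Then
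$v_j^t\ge\inf F_j\ge\sup F_i\ge v_i^t$, which is impossible as $i\in S_t$ and
$j\notin S_t$. So all $d_t$ entering nodes or all $d_t$ leaving nodes violate
their filters.
\end{proof}

Consider an offline algorithm that pays one message per violation in addition to
its updates, or one message per node whose filter it replaces. By the lemma, it
pays at least $\max\{\OPT,D-d_1\}\ge(\OPT^+-\kappa)/2$. Conversely, $2\OPT^+$
messages suffice to assign filters offline: broadcast a threshold at each
update, and notify each node that enters or leaves the top-$k$ set.

\section{Filter-Based Algorithm for Top-$k$-Position Monitoring}\label{sec:alg}
Fix an integer $B\ge2$. In this section we use a protocol \textsc{Max}$(A)$,
which is constructed in Section~\ref{sec:max}. It tells everybody the largest
value in $A$, or that $A$ is empty. If all current values are at most $W\le U$,
it sends $\Oh(L_B(W))$ messages in expectation and takes $\Oh(B\log n\log U)$
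rounds (Theorem~\ref{th:max}). Once $W$ is known, running it on the values
$W+1-v_i$ gives a protocol \textsc{Min}$(A)$ with the same bounds. Every call
uses fresh coins.

\subsection{Repairing the Top-$k$ Set}
Fix a time $t$ and a set $S$ of $k$ nodes. The coordinator knows $S$, and each
node knows whether it is in $S$. We want to find $S_t$ at a cost governed by the
unknown number $d=|S_t\setminus S|$.

Let $a_1<\dots<a_k$ be the current values in $S$, and let $b_1>\dots>b_{n-k}$ be
those outside $S$. Put $a_0=b_{n-k+1}=-\infty$ and $b_0=a_{k+1}=+\infty$. The
set $S_t$ arises from $S$ by replacing the holders of $a_1,\dots,a_d$ with the
holders of $b_1,\dots,b_d$. Thus $d+1$ is the least index $r$ with $a_r>b_r$.
The $(k+1)$-st and the $k$-th largest value are
\begin{equation}\label{eq:boundary}
\ell=\max\{a_d,b_{d+1}\}\qquad\text{and}\qquad u=\min\{a_{d+1},b_d\}.
\end{equation}

Algorithm~\ref{alg:repair} collects prefixes of both lists in batches of
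geometrically growing expected size. A node is \emph{open} until it reports in
line~\ref{ln:a} or~\ref{ln:b}. The coordinator \emph{knows} the entries reported
in these lines. It knows $a_{k+1}$ or $b_{n-k+1}$ once the respective list is
complete. The first batch is already as large as the cost of one maximum
computation. This prevents an extra factor $\log d$ on that cost.

\begin{algorithm}[ht]
\caption{\textsc{Repair}$(S)$}\label{alg:repair}
\begin{algorithmic}[1]
\State $W\gets\textsc{Max}(\{1,\dots,n\})$; all nodes become open
\State the coordinator broadcasts $j_0=\lceil\log L_B(W)\rceil$
\For{$j=j_0,j_0+1,\dots$}
  \State each open node is marked afresh with probability $2^{-j}$
         (with probability $0$ if $j>\lambda$)
  \State $x\gets\textsc{Min}(\text{marked open nodes in }S)$,
         or $+\infty$ if there are none
  \State $y\gets\textsc{Max}(\text{marked open nodes outside }S)$,
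         or $-\infty$ if there are none
  \State every open $i\in S$ with $v_i\le x$ reports $(i,v_i)$\label{ln:a}
  \State every open $i\notin S$ with $v_i\ge y$ reports $(i,v_i)$\label{ln:b}
  \If{for some $r\ge1$ both $a_r$ and $b_r$ are known and $a_r>b_r$}
    \State the coordinator computes $d$, $S_t$ and, by \eqref{eq:boundary},
           $\ell$ and $u$
    \State it broadcasts $(\ell,u)$; node $i$ is in $S_t$ if and only if
           $v_i\ge u$
    \State \Return $(S_t,\ell,u)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:repair}
\textsc{Repair}$(S)$ returns $S_t$ together with the $(k+1)$-st and the $k$-th
largest value. It sends $\Oh(d+L_B(U))$ messages in expectation and takes
$\Oh(B\log^2n\log U)$ rounds.
\end{lemma}
\begin{proof}
The reported values always form prefixes of the two lists. The loop therefore
ends as soon as $a_{d+1}$ and $b_{d+1}$ are known, and the result is correct. In
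an iteration with $j>\lambda$ all open nodes report. So there are at most
$\lambda+2$ iterations, which gives the bound on the rounds.

Condition on any history in which iteration $j$ starts. If $j\le\lambda$, the
open nodes of each list report up to and including the first marked one. Their
number is dominated by a geometric variable with mean $2^j$. If $j>\lambda$, at
most $n\le2^j$ nodes report. The calls of \textsc{Min} and \textsc{Max} cost
$\Oh(L_B(W))=\Oh(2^j)$. Hence the iteration costs $\Oh(2^j)$ in expectation.

Suppose that in neither list one of the first $d$ open nodes is marked. Then
each list gains at least $d+1$ entries or becomes complete, and the loop ends.
So iteration $j+1$ starts with conditional probability at most $2d/2^j$.
Applying this twice, an iteration $j\ge j_0+2$ starts with probability at most
\[
\frac{2d}{2^{j-2}}\cdot\frac{2d}{2^{j-1}}=\frac{32d^2}{4^j}.
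\]
Up to a constant factor, the expected total cost is thus at most
\[
L_B(W)+2^{j_0}+2^{j_0+1}+\sum_{j\ge0:\,2^j\le d}2^j
+\sum_{j\ge0:\,2^j>d}\frac{32d^2}{2^j}
\;\le\;7L_B(W)+66d .\qedhere
\]
\end{proof}

\subsection{Monitoring the Top-$k$ Positions}
Between two repairs, Algorithm~\ref{alg:monitor} follows the midpoint strategy
of~\cite{LLT,MMM15,MMM16}. Everybody stores two numbers $\ell\le u$. With
$\theta=\lfloor(\ell+u)/2\rfloor$, the filters at the end of a time step are
$[\theta,\infty)$ for the nodes in $S$ and $(-\infty,\theta]$ for the others.
The output is $S$. The nodes start the first call of \textsc{Sample} in each
step on their own, so a step without a violation costs nothing.

\begin{algorithm}[ht]
\caption{Top-$k$-Position Monitoring}\label{alg:monitor}
\begin{algorithmic}[1]
\State at time $1$: $(S,\ell,u)\gets\textsc{Repair}(S_0)$
\For{each time $t\ge2$}
  \Loop
    \State $\theta\gets\lfloor(\ell+u)/2\rfloor$
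    \State $v\gets\textsc{Sample}(\{i\in S:v_i<\theta\}\cup
           \{i\notin S:v_i>\theta\})$\label{ln:sample}
    \State \textbf{if} $v=\bot$ \textbf{then} end the time step
    \State \textbf{if} $v<\theta$ \textbf{then} $u\gets v$
           \textbf{else} $\ell\gets v$
    \State \textbf{if} $\ell>u$ \textbf{then}
           $(S,\ell,u)\gets\textsc{Repair}(S)$ and end the time step
  \EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{phase} lasts from one call of \textsc{Repair} to the next, or to the end
of the input. The following lemma is the charging argument
of~\cite{MMM15,MMM16}.

\begin{lemma}\label{le:phase}
Every execution on a $(U,\Delta)$-input has at most $\OPT$ phases. In each
phase, line~\ref{ln:sample} is successful at most $\log(\Delta+1)+1$ times.
\end{lemma}
\begin{proof}
Let consecutive repairs take place at times $t'<t''$. Between them $S=S_{t'}$.
Moreover, $u$ is a value observed during $[t',t'']$ by a node in $S$, and $\ell$
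is a value observed during $[t',t'']$ by a node outside $S$. If one set of
filters were valid throughout $[t',t'']$, we would have $u\ge\ell$. The second
repair is triggered by $\ell>u$. Hence every filter-based algorithm makes an
update in $(t',t'']$. These intervals are disjoint, and the update at time $1$
accounts for the first repair.

At the start of a phase, $[\ell,u]$ contains at most $\Delta+1$ integers. If it
contains $z$ integers before a successful call, it contains at most
$\max\{\theta-\ell,u-\theta\}=\lfloor z/2\rfloor$ afterwards. The phase ends
when none are left.
\end{proof}

\begin{theorem}\label{th:upper}
For every integer $B\ge2$, Algorithm~\ref{alg:monitor} is filter-based and
always correct, and it needs no knowledge of $U$ or $\Delta$. On a
$(U,\Delta)$-input it takes $\Oh(B\log^2n\log U)$ rounds per step and sends
\[
\Oh\bigl(D+\OPT\cdot(\log(\Delta+1)+L_B(U))\bigr)
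\]
messages in expectation. Hence it is
$\Oh(\kappa+\log(\Delta+1)+L_B(U))$-competitive against $\OPT$, and
$\Oh(\log(\Delta+1)+L_B(U))$-competitive against $\OPT^+$.
\end{theorem}
\begin{proof}
A step ends with a repair or with a call that finds no violation. In both cases
all values in $S$ are at least $\theta$ and all others are at most $\theta$. As
the values are distinct, $S=S_t$ and the filters are valid. All gaps are smaller
than $U$, so a step contains $\Oh(\log U)$ executions of line~\ref{ln:sample}
and at most one repair. This bounds the rounds.

Whether a call of \textsc{Sample} is made and is successful is determined before
its coins are tossed. By Lemmas~\ref{le:sample} and~\ref{le:phase},
line~\ref{ln:sample} therefore costs at most $6\,\OPT\,(\log(\Delta+1)+1)$ in
expectation. A repair at time $t$ starts from $S=S_{t-1}$. Given the history,
its expected cost is $\Oh(d_t+L_B(U))$ by Lemma~\ref{le:repair}. There is at
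most one repair per step, and there are at most $\OPT$ in total. Together they
cost $\Oh(D+\OPT\cdot L_B(U))$.

Finally, Lemma~\ref{le:viol} shows that every step with $d_t>0$ forces an
update. Thus $D\le\kappa\cdot\OPT$, and both competitive ratios follow.
\end{proof}

\begin{remark}\label{rem:comp}
The independence of $k$ does not rely on arithmetic at the nodes. The maximum
and minimum protocols of~\cite[Sect.~4]{MMM15} use only comparisons, are always
correct, take $\Oh(\log n)$ rounds and send $\Oh(\log n)$ messages in
expectation. Use them in \textsc{Repair} with $j_0=\lceil\log(1+\log n)\rceil$,
and let the coordinator broadcast each new $\theta$. The proofs above then give
$\Oh(D+\OPT\cdot(\log\Delta+\log n))$ expected messages with the nodes
of~\cite{MMM15}.
\end{remark}

\section{Distributed Protocol for Maximum Computation}\label{sec:max}
We now fix one time step. Algorithm~\ref{alg:max} first finds the number of
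base-$B$ digits of the maximum. It then treats the digit positions from the most
significant one downwards. At each position it tries the digits in decreasing
order, as in a descending auction, and unsuccessful tries are free. Let
$\mathrm{dig}_p(v)=\lfloor v/B^p\rfloor\bmod B$. Everybody learns the result of
each call of \textsc{Sample}, so all nodes can follow the control flow without
further messages.

\begin{algorithm}[ht]
\caption{\textsc{Max}$(A)$}\label{alg:max}
\begin{algorithmic}[1]
\State $y\gets0$; $e\gets0$
\While{\textsc{Sample}$(\{i\in A:v_i\ge B^e\})$ returns a value $v$}
  \State $y\gets v$; $e\gets$ the least integer with $B^e>y$
\EndWhile
\For{$p=e-1$ down to $0$}
  \For{$c=B-1$ down to $0$}
    \If{\textsc{Sample}$(\{i\in A:v_i>y,\ \mathrm{dig}_p(v_i)=c\})$
        returns a value $v$}
      \State $y\gets v$; leave the inner loop
    \EndIf
  \EndFor
\EndFor
\State \Return $y$ \Comment{$y=0$ means that $A$ is empty}
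\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{th:max}
Let all values be at most $W\le U$. Algorithm~\ref{alg:max} always finds the
maximum in $A$. It takes $\Oh(B\log n\log U)$ rounds and sends $\Oh(L_B(W))$
messages in expectation.
\end{theorem}
\begin{proof}
Call $i\in A$ a \emph{candidate} if $v_i>y$. We claim that, before position $p$
is treated, all candidates agree with $y$ in all positions above $p$. This holds
for $p=e-1$, since all values in $A$ are then below $B^e$. If there are
candidates, the inner loop succeeds at the largest digit $c$ that occurs among
them at position $p$. Every candidate that exceeds the new $y$ has this digit
too, so the claim is preserved. After position $0$ a candidate would equal $y$.
Hence none is left, and $y$ is the maximum.

Let $m=\lfloor\log_BW\rfloor+1$. There are at most $m+1+mB$ calls of
\textsc{Sample}, each with at most $\lambda+1$ rounds. The number $K$ of
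successful calls is at most $2m$: each success in the first loop increases
$e\le m$, and afterwards there is at most one success per position.

We also have $\E[K]\le H_n$, the $n$-th harmonic number. To see this, we show by
induction on $a$ that in any state with $a$ candidates the expected number of
further successes is at most $H_a$. For $a=0$ there are none, and $H_0=0$.
Otherwise the next successful call samples from the $a'$ largest candidates, for
some $1\le a'\le a$ determined by the state. This is clear in the first loop,
and follows from the claim in the second. By Lemma~\ref{le:sample} the number of
remaining candidates is uniform in $\{0,\dots,a'-1\}$. So the expectation is at
most
\[
1+\frac1{a'}\sum_{j=0}^{a'-1}H_j=H_{a'}\le H_a .
\]
By Lemma~\ref{le:sample} again, the expected cost is at most
$6\,\E[K]\le6\min\{2m,H_n\}=\Oh(L_B(W))$.
\end{proof}

For the lower bound we arrange the nodes in a knockout tournament. The two sides
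of a match get values that first differ at a random bit position. The round in
which a side first speaks carries at most $\log(R+1)$ bits, and so it says
little about that position. The losing side will therefore often speak no later
than the winning side.

\begin{definition}\label{def:tour}
Let $h\ge1$ and $s=\lceil12\log(R+1)\rceil$. Take a complete binary tree of
depth $h$, with two fixed network nodes at each leaf. Independently for each
inner vertex, choose
\begin{itemize}
\item a uniform position $J\in\{1,\dots,s\}$,
\item given $J$, independent uniform strings $Z\in\{0,1\}^{J-1}$ and
$Y^0,Y^1\in\{0,1\}^{s-J}$, and
\item an independent fair bit $\sigma$.
\end{itemize}
Child $\sigma$ is the \emph{winner} and child $1-\sigma$ is the \emph{loser}.
The edges to them get the $s$-bit labels
\[
X^{\sigma}=Z\,1\,Y^{\sigma}\qquad\text{and}\qquad
X^{1-\sigma}=Z\,0\,Y^{1-\sigma}.
\]
Concatenate the labels from the root to a leaf and read them as a binary number
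$x$. The two nodes at this leaf get the values $2x+1$ and $2x+2$. We call the
result a \emph{random tournament of depth $h$}.
\end{definition}

The $2^{h+1}$ values are distinct and lie in $\{1,\dots,2^{hs+1}\}$. The
\emph{winning path} starts at the root and always moves to the winner. Its leaf
holds the two largest values, which differ by $1$.

\begin{theorem}[Lower Bound]\label{th:tour}
Suppose that a deterministic $R$-round protocol always identifies the node with
the largest value in a random tournament of depth $h$. Then the tournament nodes
send at least $h/4$ messages in expectation. This holds for messages of any
length, and also if further nodes with fixed values take part.
\end{theorem}
\begin{proof}
Fix an inner vertex $w$. Condition on the choices at all inner vertices outside
the subtree rooted at $w$, in any way that puts $w$ on the winning path. This
fixes the values of all nodes that are not below $w$, and the labels from the
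root to $w$. The choices within the subtree keep their distribution. We show
that, with probability at least $1/4$, some node below the loser of $w$ sends a
message. The theorem follows, because the winning path has $h$ inner vertices
and the subtrees of their losers are disjoint. From now on
$J,Z,Y^c,X^c,\sigma$ refer to $w$.

\emph{The muted run.} Run the protocol for $R$ rounds, but discard every message
from a node below $w$. If this produces a history on which the protocol is
undefined, extend the protocol in an arbitrary fixed way. The coordinator's
messages and its output in this run are fixed by the conditioning. For
$c\in\{0,1\}$ let $T_c\in\{1,\dots,R,\infty\}$ be the first round in which a
node below child $c$ tries to send. Then $T_c$ is a function of $X^c$ and of the
choices $Q_c$ in the subtree rooted at child $c$.

\emph{The times say little about the winner.} Given any value of $J$, the label
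$X^c$ is uniform in $\{0,1\}^s$ and independent of $Q_c$. Hence $(X^c,T_c)$ is
independent of $J$. Given $J=j$, we have $Z=X^c_{<j}$, and the bits $\sigma$ and
$X^c_j$ determine each other. The chain rule for mutual information gives
\[
I(\sigma;T_c\mid J,Z)=\frac1s\sum_{j=1}^sI(X^c_j;T_c\mid X^c_{<j})
=\frac{I(X^c;T_c)}s\le\frac{\log(R+1)}s\le\frac1{12}.
\]
Given $(J,Z,\sigma)$, the times $T_0$ and $T_1$ are functions of the independent
pairs $(Y^0,Q_0)$ and $(Y^1,Q_1)$. Also, $\sigma$ is independent of $(J,Z)$.
With $\mathsf H$ denoting entropy, we obtain
\begin{align*}
I(\sigma;T_0,T_1)&\le I(\sigma;T_0,T_1\mid J,Z)\\
&=\mathsf H(T_0,T_1\mid J,Z)-\sum_{c}\mathsf H(T_c\mid J,Z,\sigma)\\
&\le\sum_cI(\sigma;T_c\mid J,Z)\le\frac16 .
\end{align*}
By Fano's inequality, the error probability of any guess of $\sigma$ from
$(T_0,T_1)$ has binary entropy at least $5/6$. The binary entropy of $1/4$ is
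less than $0.82$. So every such guess is wrong with probability at least $1/4$.

\emph{A silent loser reveals the winner.} Consider the following guess. If
$T_0\ne T_1$, take the child with the smaller time. If $T_0=T_1=\infty$ and the
muted run names a node below $w$, take the child above that node. In all other
cases take child $0$. Under our conditioning, this is a function of $(T_0,T_1)$.

Let $T=\min\{T_0,T_1\}$. The real run agrees with the muted run before round
$T$. If $T$ is finite, the nodes that try to send in round $T$ of the muted run
do send in the real run. Suppose now that no node below the loser sends in the
real run. If $T$ is finite, then $T_{1-\sigma}>T=T_\sigma$, and the guess is
right. If $T=\infty$, the two runs coincide. The named node then holds the
maximum and lies below the winner, so the guess is right again. Thus a node
below the loser sends whenever the guess is wrong, which has probability at
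least $1/4$.
\end{proof}

\section{Optimal Competitiveness}\label{sec:tight}
We turn Theorem~\ref{th:tour} into a lower bound for monitoring, and add two
elementary constructions for the other terms.

\begin{theorem}\label{th:lower}
Let $1\le k<n$, $U\ge2n$, $1\le\Delta\le U$ and $R\ge2$. Consider a randomized
online algorithm that, on all $(U,\Delta)$-inputs, is always correct and uses at
most $R$ rounds per step. Its competitive ratio on these inputs is
\begin{align*}
&\Omega\bigl(\kappa+\log(\Delta+1)+L_R(U)\bigr)&&\text{against }\OPT,\\
&\Omega\bigl(\log(\Delta+1)+L_R(U)\bigr)&&\text{against }\OPT^+.
\end{align*}
This holds even if the algorithm knows $U$ and $\Delta$, and is granted an
additive term independent of the input length.
\end{theorem}
\begin{proof}
We use random inputs of growing length that do not depend on the algorithm's
coins. Additive terms, including $d_1\le\kappa$, vanish in the limit, and we
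ignore them. Replacing every value $v$ by $U+1-v$ exchanges $k$ and $n-k$, so we
may assume $k=\kappa\le n/2$.

There are only countably many inputs. Almost every outcome of the coins thus
gives a deterministic algorithm that is correct on all of them within $R$ rounds
per step. We bound its expected cost in each step from below, given the past
input. We bound the benchmarks from above on every input that can occur.
Averaging then yields a fixed input with the claimed ratio.

Each construction uses $g$ nodes with values in $\{1,\dots,V\}$, of which $q$
are to be in the top-$k$ set, where $1\le q<g$. We add $n-k-(g-q)$ nodes with
constant values below this range and $k-q$ nodes with constant values above it,
and shift all values so that they start at $1$. This is possible if
\begin{equation}\label{eq:pad}
q\le k,\qquad g-q\le n-k,\qquad V+n-g\le U .
\end{equation}
Since $U\ge2n$, the last condition holds whenever $V\le U/2$.

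\emph{(a) The term $\kappa$.} Take $g=V=2k$ and $q=k$, and group the nodes into
$k$ pairs. In every step, pair $j$ gets the values $k+j$ and $k+1-j$, in an
order decided by a fresh fair coin. The gap is $1$. Fix the coins of all other
pairs in this step. If pair $j$ were silent for both orders, the coordinator
would give the same output for both, and one would be wrong. So each pair sends
with probability at least $1/2$, and a step costs at least $k/2$ in expectation.
It adds at most $1$ to $\OPT$ and at most $k+1$ to $\OPT^+$. The ratio is
therefore at least $\kappa/2$ against $\OPT$ and at least $1/4$ against
$\OPT^+$.

\emph{(b) The term $\log(\Delta+1)$.} Let
$m=\lfloor\log\min\{\Delta+1,U/2\}\rfloor$. Then $m\ge1$ and
$m\ge\log(\Delta+1)-3$. Take $g=2$, $q=1$ and $V=2^m$. The input consists of
epochs of $m$ steps. The first node always holds the left end of an integer
interval, and the second node holds its right end. An epoch starts with
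$[1,2^m]$. In each of its other $m-1$ steps, the interval $[x,y]$ is replaced by
a uniformly random one of its halves $[x,z]$ and $[z+1,y]$. All gaps are at most
$2^m-1\le\Delta$.

Suppose that no node sends in such a step, both for the values $(x,z)$ and for
the values $(z+1,y)$. Then the coordinator acts identically in both cases. By
induction over the rounds, no node sends for the values $(z+1,z)$ either, and
the output is the same. But $(z+1,z)$ is a legal continuation with a different
top-$k$ set, a contradiction. So an epoch costs at least $(m-1)/2$ in
expectation. Offline, a threshold in the last interval of an epoch serves the
whole epoch, and the top-$k$ set never changes. The ratio against $\OPT^+$ is at
least $(m-1)/2$.

\emph{(c) The term $L_R(U)$.} With $s$ as in Definition~\ref{def:tour}, let
\[
h=\Bigl\lfloor\min\Bigl\{\log n-2,\ \frac{\log U-2}s\Bigr\}\Bigr\rfloor .
\]
Since $s\le25\log R$, we have $h\ge L_R(U)/25-4$. Suppose that $h\ge1$. Then
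$g=2^{h+1}\le n/2$, $q=1$ and $V=2^{hs+1}\le U/2$ satisfy~\eqref{eq:pad}. Draw a
fresh random tournament of depth $h$ in every step. The gap is $1$, and the
top-$k$ set contains exactly one tournament node, namely the largest. Given the
past, the algorithm is a deterministic $R$-round protocol that identifies this
node. By Theorem~\ref{th:tour} a step costs at least $h/4$ in expectation. It
adds at most $2$ to $\OPT^+$. The ratio against $\OPT^+$ is at least $h/8$,
which is trivially true for $h\le0$ as well.

Altogether, the ratio against $\OPT^+$ is at least
\[
\max\Bigl\{\frac14,\frac{m-1}2,\frac h8\Bigr\}
=\Omega\bigl(\log(\Delta+1)+L_R(U)\bigr).
\]
As $\OPT\le\OPT^+$, the same bound holds against $\OPT$, together with the bound
$\kappa/2$ from~(a).
\end{proof}

\begin{remark}
The lower bound against $\OPT^+$ persists if the offline algorithm also pays for
every single violation. Let it use half-lines as filters. In~(a) there are at
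most $2k$ violations per step, and in~(b) there are none. In~(c), follow each
step by one in which the two nodes of the winning leaf move to $V-1$ and $V$,
keeping their order. If the threshold is always set to the $k$-th largest value,
at most one node per step violates its filter.
\end{remark}

Theorems~\ref{th:upper} and~\ref{th:lower} combine to our main result.

\begin{theorem}\label{th:main}
There is an absolute constant $c_0$ such that the following holds for
$1\le k<n$, $U\ge2n$, $1\le\Delta\le U$ and $R\ge c_0\log^4U$. In the model of
Section~\ref{sec:model}, the best competitive ratio on $(U,\Delta)$-inputs of an
always-correct randomized algorithm with at most $R$ rounds per step is
\[
\Theta\Bigl(\min\{k,n-k\}+\log(\Delta+1)
+\min\Bigl\{\log n,\frac{\log U}{\log R}\Bigr\}\Bigr)
\]
against $\OPT$, and
\[
\Theta\Bigl(\log(\Delta+1)
+\min\Bigl\{\log n,\frac{\log U}{\log R}\Bigr\}\Bigr)
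\]
against $\OPT^+$. Algorithm~\ref{alg:monitor} with $B=\lfloor R^{1/4}\rfloor$
attains both bounds.
\end{theorem}
\begin{proof}
For $c_0\ge16$ we have $B\ge2$ and $\log B\ge\frac18\log R$, so
$L_B(U)\le8L_R(U)$. As $n\le U$, the algorithm takes $\Oh(R^{1/4}\log^3U)$
rounds per step. This is at most $R$ if $c_0$ is large enough. Now apply
Theorems~\ref{th:upper} and~\ref{th:lower}. The additive $1$ in $L_R(U)$ is
absorbed by $\log(\Delta+1)\ge1$.
\end{proof}

\section{Summary}
For distinct values from a range of size $U\ge2n$ and at least $c_0\log^4U$
rounds per step, we have determined the competitiveness of always-correct
Top-$k$-Position Monitoring up to a constant factor. The term $\log(\Delta+1)$
is the price of learning a threshold, and additional rounds do not reduce it.
The term $\min\{\log n,\log U/\log R\}$ is the price of finding a maximum. The
term $\min\{k,n-k\}$ arises only if the offline algorithm may exchange many
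nodes for the price of one update.

Our lower bounds hold for every $R\ge2$, but we do not have matching algorithms
for very few rounds. We have also not treated the variant proposed
in~\cite{MMM15}, in which the coordinator must know the order within the top-$k$
set.

\end{document}
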